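# From Noisy Data to Spurious Equilibria: A Sharp Degree Law for Decentralized Rational Control of Underactuated Even-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional data-driven design assigns a polynomial controller to each subsystem of an unknown polynomial network and can certify global asymptotic stability (GAS) from exact data. We study how much of this guarantee survives noise. Suppose that each dictionary contains all monomials up to some degree of at least two, and that the data leave the drift coefficients uncertain by a small $\varepsilon>0$. Suppose also that one subsystem has an even dictionary degree and $m$ inputs, fewer than its states. Then, for every decentralized static polynomial or rational controller of degree $q$, some network consistent with the data has a second equilibrium within distance $\varepsilon^{-O(q^{2m})}$. The bound holds for every topology and network size, given bounds on the subsystem dimensions, degrees, drift coefficients and incoming coupling. Hence no such controller can certify GAS. The exponent is optimal: for every even degree and every underactuated size, we give a subsystem whose weakly coupled networks attain a robust region of attraction of radius $\varepsilon^{-\Omega(q^{2m})}$. For these networks, a controller containing one square root achieves robust GAS.

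## 1 Introduction

Large networks are usually stabilized one subsystem at a time. Each subsystem is made input-to-state stable (ISS) with respect to its neighbors, and a small-gain condition combines the local certificates. Zaker, Nejati and Lavaei [1] carry out this program for unknown polynomial subsystems. From one trajectory per subsystem and a dictionary of all monomials up to a chosen degree, they compute decentralized polynomial controllers that guarantee GAS.

**Primary Challenge.** The theorems of [1] use exact state derivatives. Its discussion of limitations proposes to handle derivative errors by a robust design in the style of [2], at the price of some conservatism. A robust controller must stabilize every model that explains the data. When the design fails, one may collect more samples, raise the controller degree, use richer Lyapunov functions or weaken the small-gain condition. We ask how far such improvements can go.

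**Background Research.** Polynomial controllers are designed from noisy data in [2], rational controllers in [3], and polynomial ISS controllers in [4]. The work [5] extends compositional design to infinite networks with noisy measurements. These results give sufficient conditions. The closest negative observations concern redundant monomials. They may make a sum-of-squares program infeasible [4, Remark 3.1], and in a state-dependent input matrix they may let a consistent model lose control authority [5]. For discrete-time linear plants, [6] constructs compact uncertainty sets that no static feedback stabilizes. Our obstruction persists for arbitrarily small uncertainty and a known constant input matrix, even when a smooth static robust stabilizer exists.

Several of our tools are classical. Obstructions based on topological degree go back to [7, 8], and the special role of odd degree is familiar from homogeneous stabilization [9]. Averaging Jensen's formula is a standard device of Nevanlinna theory. Our construction borrows the geometric spacing of scales from rational approximation of $|x|$ [10], the composition of approximants from Zolotarev iterations [11], and nested gains from semiglobal stabilization [12]. We know of no earlier matching bounds that relate controller degree, noise and region of attraction in this setting.

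**Original Contributions.** For full dictionaries and decentralized static controllers, we prove the following.

1. One underactuated subsystem with $m$ inputs and even dictionary degree limits rational feedback of degree $q$ to a certified radius $\varepsilon^{-O(q^{2m})}$ (Theorem 1). The proof produces an equilibrium, so it applies to every kind of stability certificate.
2. Polynomial feedback attains radius $\varepsilon^{-\Omega(q^{2m})}$ on an explicit family of weakly coupled networks, with both drift and input matrices uncertain (Theorem 2(a)).
3. On that family, one square root in each controller gives an infinite radius (Theorem 2(b)). The limit there is therefore due to the controller class.

## 2 Problem description

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and induced norms, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the usual vector norms. For a network state $x=[x_1;\dots;x_M]$, let $\|x\|_{\max}=\max_i\|x_i\|$. A zero of a map $\mathbb R^n\to\mathbb R^n$ is *nondegenerate* if the Jacobian there is invertible. The set $\mathcal B_\varepsilon(A,B)$ consists of all $(A',B')$ with $\|A'-A\|\le\varepsilon$ and $\|B'-B\|\le\varepsilon$. When only one subsystem is considered, subscripts denote coordinates.

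### 2.2 Individual Subsystems and Interconnected Network

As in [1], the network is

$$\Sigma_i:\quad \dot x_i=A_i\mathcal F_i(x_i)+B_iu_i+D_iw_i,\qquad D_iw_i=\sum_{j\ne i}D_{ij}x_j,\qquad i=1,\dots,M. \tag{1}$$

Here $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$, and $\mathcal F_i(x_i)\in\mathbb R^{N_i}$ lists all monomials of degrees $1,\dots,d_i$, with $d_i\ge2$. The true matrices $(A_i^\star,B_i^\star)$ are unknown, and the matrices $D_{ij}$ are known. The coupling strength is

$$\gamma=\max_i\sum_{j\ne i}\|D_{ij}\|.$$

**Definition 1.** A *decentralized rational controller of degree at most $q$* is a family $u_i=p_i(x_i)/p_{i0}(x_i)$. The real polynomial vector $p_i$ and the real polynomial $p_{i0}$ have degrees at most $q$, $p_i(0)=0$, and $p_{i0}$ has no real zero.

The controllers of [1] have this form with $p_{i0}=1$. No bound is placed on the coefficients.

### 2.3 Noisy Data and Certified Radius

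Let the columns of $\mathcal J_i,\mathcal U_i,\mathcal W_i$ be samples of $\mathcal F_i(x_i),u_i,w_i$. The recorded derivatives are

$$\mathcal X_i^1=A_i^\star\mathcal J_i+B_i^\star\mathcal U_i+D_i\mathcal W_i+\Delta_i,$$

where only the bound $\|\Delta_i\|\le\delta$ is known. The consistent models are

$$\mathcal S_i=\{(A,B):\|\mathcal X_i^1-A\mathcal J_i-B\mathcal U_i-D_i\mathcal W_i\|\le\delta\}.$$

The triangle inequality gives

$$\mathcal S_i\supseteq\{(A,B_i^\star):\|A-A_i^\star\|\le\varepsilon\} \tag{2}$$

whenever $\varepsilon\|\mathcal J_i\|\le\delta-\|\Delta_i\|$. Thus (2) holds for some $\varepsilon>0$ in every finite experiment whose error satisfies the noise bound strictly. Conversely, if $[\mathcal J_i;\mathcal U_i]$ has full row rank and its singular values are at least $\underline\sigma$, then

$$\mathcal S_i\subseteq\mathcal B_{2\delta/\underline\sigma}(A_i^\star,B_i^\star). \tag{3}$$

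**Definition 2.** A controller *certifies radius $R$* if, for every choice of $(A_i,B_i)\in\mathcal S_i$, the origin of the closed loop is stable and attracts every initial state with $\|x(0)\|_{\max}\le R$. Let $R_q$ be the supremum of the radii certified by decentralized rational controllers of degree at most $q$, with $R_q=0$ if there are none.

> **Problem 1.** Determine how large $R_q$ can be, in terms of $q$ and the noise level, when some subsystem is underactuated and has an even dictionary degree.

## 3 Parity of equilibria for individual subsystems

We use two published results.

- **Bézout's inequality** [13, Example 12.3.1]. The degrees of the irreducible components of the common complex zero set of nonconstant polynomials sum to at most the product of the degrees of those polynomials.
- **Wongkew's bound** [14]. Let $h$ be a nonzero polynomial of degree at most $\mathsf D$ on $\mathbb R^n$. The points of a ball of radius $b$ that lie within distance $t\le b/\mathsf D$ of $\{h=0\}$ have volume at most $C_n\mathsf D\,t\,b^{n-1}$.

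The first lemma shows that an equation of even degree makes the number of real solutions even in most balls. Later, that equation will be an unactuated row of the dynamics.

**Lemma 1.** Let $n\ge2$, let $d\ge2$ be even, and let $\eta>0$. Let $\Psi_1,\dots,\Psi_{n-1}$ be nonconstant real polynomials on $\mathbb R^n$ whose degrees have product at most $Q$. For a real polynomial $g$ of degree at most $d$, put

$$g_\theta(x)=g(x)+\sum_{l=1}^n\theta_lx_l^d,\qquad\theta\in[-\eta,\eta]^n.$$

Let $H$ bound the sum of the absolute coefficients of every $g_\theta$. Assume that, for almost every $\theta$, all real zeros of $(\Psi,g_\theta)$ are nondegenerate. Let $Z(\theta,s)$ count those with $\|x\|^2<ne^s$. If $\theta$ and $s\in[0,L]$ are independent and uniform, then

$$\Pr[Z(\theta,s)\text{ is odd}]\le4Q\sqrt{d\,\Omega/L},\qquad\Omega=\log(eH/\eta)+d\log(en).$$

*Proof.* **Step 1: the curve.** Let $\Gamma$ be the union of the one-dimensional irreducible components of $\{\Psi=0\}\subset\mathbb C^n$. Bézout's inequality gives $\deg\Gamma\le Q$. By the implicit function theorem, each nondegenerate zero of $(\Psi,g_\theta)$ is a smooth point of $\Gamma$ at which $g_\theta|_\Gamma$ vanishes simply. We may therefore assume that $\Gamma$ is nonempty.

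Let $X$ be the normalization of the projective closure of $\Gamma$. It is a finite disjoint union of compact Riemann surfaces, on which the coordinates are meromorphic. Let $\pi(a)\ge0$ be the largest pole order of a coordinate at $a\in X$, so that $\sum_a\pi(a)=\deg\Gamma$. A polynomial of degree $j$ has pole order at most $j\pi(a)$ at $a$. We say that $a$ is *at infinity* if $\pi(a)>0$. Each component of $X$ contains such a point.

Choose $\xi$ uniformly in $[-1,1]^n$, independently of $(\theta,s)$, and define on $X$

$$\ell=\sum_l\xi_lx_l,\qquad\phi=\frac{g_\theta/H}{(\ell/n)^d},\qquad\lambda=\frac1n\sum_lx_l^2.$$

At a point at infinity, the Laurent coefficient of $g_\theta$ of order $-d\pi(a)$ is a nonconstant affine function of $\theta$. Likewise, the coefficient of $\ell$ of order $-\pi(a)$ is a nonzero linear function of $\xi$. Almost surely, none of these finitely many coefficients vanishes. Then $\phi$ is a nonzero meromorphic function on each component and has order zero at infinity. It has at most $(d+1)Q$ zeros and poles in total.

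**Step 2: parity.** Set

$$W(s)=\sum_{a\in X:\ |\lambda(a)|<e^s}\operatorname{ord}_a\phi.$$

Complex conjugation preserves $\Gamma$ and lifts to $X$. It pairs the points lying over nonreal points of $\mathbb C^n$, and it preserves $|\lambda|$ and $\operatorname{ord}\phi$. These points contribute an even number to $W(s)$.

Over a real point we have $\lambda=\|x\|^2/n$. We also have $\operatorname{ord}\phi\equiv\operatorname{ord}g_\theta\pmod2$, because $d$ is even. Hence, almost surely,

$$W(s)\equiv Z(\theta,s)\pmod 2\qquad\text{for all }s. \tag{4}$$

**Step 3: Jensen's formula.** A component on which $\lambda$ is constant contributes zero to $W(s)$, since $\phi$ has as many zeros as poles on it. Let $X'$ be the union of the other components. The map $\lambda$ from $X'$ to the Riemann sphere has degree at most $2Q$. The norm

$$\mathcal N(t)=\prod_{a\in X':\ \lambda(a)=t}\phi(a),$$

defined first for generic $t$, extends to a nonzero rational function. It satisfies $\operatorname{ord}_t\mathcal N=\sum_{a\in X',\,\lambda(a)=t}\operatorname{ord}_a\phi$. By Jensen's formula,

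$$J(s)=\frac1{2\pi}\int_0^{2\pi}\log|\mathcal N(e^{s+\mathrm i\vartheta})|\,d\vartheta$$

is continuous and piecewise affine with slope $W(s)$. It has at most $(d+1)Q+1\le2dQ$ pieces.

**Step 4: the size of $J$.** Fix $x\in\mathbb C^n$ with $\|x\|_\infty\ge1$. Then $|g_\theta(x)|\le H\|x\|_\infty^d$ and $|\ell(x)|\le n\|x\|_\infty$. For every $c\in\mathbb C$,

$$\frac1{2\eta}\int_{-\eta}^{\eta}\log|t+c|\,dt\ge\log\eta-1.$$

Apply this to the random coefficient of a coordinate of largest modulus, taking $\eta=1$ in the case of $\ell$. We obtain

$$\mathbb E\log\frac{H\|x\|_\infty^d}{|g_\theta(x)|}\le\log\frac{eH}{\eta},\qquad\mathbb E\log\frac{n\|x\|_\infty}{|\ell(x)|}\le\log(en).$$

Both logarithms are nonnegative, so $\mathbb E\big|\log|\phi(x)|\big|\le\Omega$.

For all but finitely many $t$ with $|t|\ge1$, the fiber of $\lambda$ in $X'$ consists of at most $2Q$ finite points. These points do not depend on $(\theta,\xi)$, and they satisfy $\|x\|_\infty\ge1$. Therefore

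$$\mathbb E|J(s)|\le2Q\Omega\qquad\text{for every }s\ge0. \tag{5}$$

**Step 5: comparison.** Fix $(\theta,\xi)$ outside the exceptional null set. Let $l_1,l_2,\dots$ be the lengths of the pieces of $J$ in $[0,L]$ on which $Z$ is odd. By (4), $|J'|\ge1$ on each such piece, so the integral of $|J|$ over it is at least $l_j^2/4$. The Cauchy–Schwarz inequality and (5) give

$$\mathbb E\Big(\sum_jl_j\Big)^2\le8dQ\;\mathbb E\int_0^L|J(s)|\,ds\le16dQ^2\Omega L.$$

The probability in question equals $\mathbb E\sum_jl_j/L$, and the claim follows. ∎

To pass from a subsystem to a network, we need a sphere on which the local vector field dominates the coupling.

**Lemma 2.** For each $n\ge1$ there is $c_n\in(0,1]$ with the following property. Let $f=P/p_0:\mathbb R^n\to\mathbb R^n$, where $P$ and $p_0$ have degrees at most $\bar q\ge1$ and $p_0$ has no real zero. Let $\rho,\eta>0$, and let $\zeta$ be uniform in $[-\eta,\eta]^n$. With probability at least $3/4$,

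$$\big\|f(x)+\zeta\|x\|^2\big\|>c_n\eta\,\bar q^{-n}\rho^2\qquad\text{for all }\|x\|=\rho. \tag{6}$$

*Proof.* Put $\mathsf D=2n\bar q^{\,n-1}$. If $h$ is a polynomial of degree at most $\mathsf D$, then $p_0^{\mathsf D}h(-f/\rho^2)$ is a polynomial of degree at most $\bar q\mathsf D$. On the sphere it equals $a+x_nb$, where $a$ and $b$ are polynomials of degree at most $\bar q\mathsf D$ in the first $n-1$ coordinates. Such functions form a space of dimension at most

$$2\binom{\bar q\mathsf D+n-1}{n-1}\le2\bar q^{\,n-1}\binom{\mathsf D+n-1}{n-1}<\binom{\mathsf D+n}{n}.$$

Hence some nonzero $h$ of degree at most $\mathsf D$ vanishes on the image of the sphere under $-f/\rho^2$.

If (6) fails, then $\zeta$ lies within $c_n\eta\bar q^{-n}$ of $\{h=0\}$. Apply Wongkew's bound in the ball of radius $\sqrt n\,\eta$. For small enough $c_n$, the set of such $\zeta$ has volume at most $(2\eta)^n/4$. ∎

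## 4 Compositional construction of a second equilibrium

We now combine the two lemmas through the product formula for the Brouwer degree.

**Theorem 1.** Consider the network (1) with $n_i\le n$ and $2\le d_i\le d$. Let (2) hold for all $i$ with some $\varepsilon\in(0,1]$. Assume that $d_1$ is even and that $1\le m:=m_1<n_1$. Then, for every decentralized rational controller of degree at most $q\ge1$, there are models $(A_i,B_i^\star)\in\mathcal S_i$ whose closed loop has an equilibrium $x^*$ with

$$0<\|x^*\|_{\max}\le(1+\gamma)^4\left(\frac{2+\|A_1^\star\|}{\varepsilon}\right)^{Cq^{2m}}. \tag{7}$$

The constant $C$ depends only on $n$ and $d$. In particular, $R_q$ is at most the right-hand side of (7).

*Proof.* **Step 1: consistent perturbations.** Put

$$f_i(x_i)=A_i^\star\mathcal F_i(x_i)+B_i^\star u_i(x_i)+\tau x_i.$$

Choose $\tau\in(0,\varepsilon/3]$ so that the origin is a nondegenerate zero both of $f_1$ and of the network field $(f_i+D_iw_i)_i$. This excludes only finitely many values of $\tau$.

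Choose an orthonormal basis $v_1,\dots,v_{n_1}$ whose first $m$ vectors span a space containing the range of $B_1^\star$. Write $v=v_{n_1}$, so that $v^\top B_1^\star=0$. Let $\eta=\varepsilon/(3n)$. For $\zeta_i\in[-\eta,\eta]^{n_i}$ and $\theta\in[-\eta,\eta]^{n_1}$, define

$$F_1=f_1+\zeta_1\|x_1\|^2+v\sum_l\theta_l(x_1)_l^{d_1},\qquad F_i=f_i+\zeta_i\|x_i\|^2\quad(i>1).$$

Each of the terms in $\tau$, $\zeta_i$ and $\theta$ changes the drift matrix by at most $\varepsilon/3$ in norm. By (2), we have $F_i=A_i\mathcal F_i+B_i^\star u_i$ with $(A_i,B_i^\star)\in\mathcal S_i$. The terms in $\zeta_i$ and $\theta$ do not change the Jacobians at the origin.

**Step 2: parity in the first subsystem.** Fix $\theta$. The nonzero zeros of $F_1$ are the preimages of $\zeta_1$ under the smooth map $\zeta_1-F_1/\|x_1\|^2$, which does not depend on $\zeta_1$. They are nondegenerate when $\zeta_1$ is a regular value of this map. By the theorems of Sard and Fubini, all real zeros of $F_1$ are nondegenerate for almost every $(\theta,\zeta_1)$.

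For fixed $\zeta_1$, set

$$\Psi_l=p_{10}\,v_l^\top F_1\quad(l\le m),\qquad\Psi_l=v_l^\top F_1\quad(m<l<n_1),\qquad g_\theta=v^\top F_1.$$

These are polynomials, and together they have the same real zeros as $F_1$, with the same nondegeneracy. The $\Psi_l$ do not depend on $\theta$. They are nonconstant because the origin is nondegenerate. The controller does not appear in $g_\theta$, which has degree at most $d_1$. Lemma 1 therefore applies for almost every $\zeta_1$, with

$$\bar q=q+d,\qquad Q=\bar q^{\,m}d^n,\qquad H=\sqrt{N_1}\,(1+\|A_1^\star\|).$$

**Step 3: a common radius.** Let $c=\min_{j\le n}c_j$, and define

$$\Omega=\log(eH/\eta)+d\log(en),\qquad\rho_0=1+\frac{\gamma\bar q^{\,n}}{c\eta},\qquad L=256dQ^2\Omega+8\log\rho_0.$$

Choose $\theta$, $\zeta_1$ and $s\in[0,L]$ independently and uniformly, and put $\rho=(n_1e^s)^{1/2}$. Each of the following events has probability at most $1/4$:

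- $F_1$ has an odd number of zeros in $\|x_1\|<\rho$, by Lemma 1;
- $\|F_1\|\le c\eta\bar q^{-n}\rho^2$ somewhere on $\|x_1\|=\rho$, by Lemma 2 with $(\theta,s)$ fixed;
- $\rho<\rho_0$, since this requires $s<2\log\rho_0$.

Fix a choice for which none of these events occurs and all real zeros of $F_1$ are nondegenerate. For this $\rho$, Lemma 2 supplies each remaining $\zeta_i$ separately. Consequently,

$$\|F_i(x_i)\|>c\eta\bar q^{-n}\rho^2\ge\gamma\rho\qquad\text{for all }i\text{ and all }\|x_i\|=\rho. \tag{8}$$

**Step 4: composition.** On the boundary of $\{\|x\|_{\max}<\rho\}$, some block has $\|x_i\|=\rho$, while $\|D_iw_i\|\le\gamma\rho$. By (8), the homotopy $(F_i+tD_iw_i)_i$, $0\le t\le1$, has no zero on this boundary. The Brouwer degree of the network field is thus

$$\prod_{i=1}^M\deg\big(F_i,\{\|x_i\|<\rho\},0\big).$$

The first factor is a sum of an even number of signs, so the product is even. The origin has index $\pm1$. Hence there is another zero $x^*$, and

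$$0<\|x^*\|_{\max}<\rho\le\sqrt n\,\rho_0^4\exp(128dQ^2\Omega).$$

With constants depending only on $n$ and $d$, we have $Q=O(q^m)$, $\Omega=O\big(\log((2+\|A_1^\star\|)/\varepsilon)\big)$ and $\rho_0=O\big((1+\gamma)q^n/\varepsilon\big)$. This gives (7). ∎

**Corollary 1.** Let $d_1$ be even and $1\le m_1<n_1$. Fix the input matrices, the coupling and a decentralized rational controller. For Lebesgue-almost every $(A_1,\dots,A_M)$, the closed loop has a nonzero equilibrium and is not GAS. For almost every $A_1$, the controlled subsystem $\Sigma_1$ is not ISS.

*Proof.* The parameters for which the origin is the only equilibrium form a semialgebraic set, by the Tarski–Seidenberg theorem. The proof of Theorem 1 applies to balls (2) with any center and any small radius. This set therefore has empty interior, and hence measure zero. For the last assertion, take $M=1$ and recall that ISS implies GAS when $w_1=0$. ∎

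## 5 Construction of controllers that attain the bound

Fix $n>m\ge1$ and an even $d\ge2$. Write a subsystem state as $x=[z;y]$, with $z\in\mathbb R^{n-m}$ and $y\in\mathbb R^m$. Let $G$ be a diagonal matrix with diagonal entries in $[1,3/2]$, and consider

$$\Sigma^\circ:\qquad\dot z=-Gz-y_m^{d-1}z,\qquad\dot y=u. \tag{9}$$

Denote its matrices by $(A^\circ,B^\circ)$ and the size of its dictionary by $N$.

With an exact model, degree $d$ suffices for global stabilization. Indeed, $u_j=-y_j$ for $j<m$ and $u_m=-y_m+y_m^{d-2}\|z\|^2$ give $x^\top\dot x\le-\|x\|^2$.

Under uncertainty, we will dominate the unknown terms of degree $d$ by keeping $y_m$ nonnegative and, for large $z$, comparable to

$$r=r(z)=\sqrt{1+\|z\|^2}.$$

A polynomial controller has access only to $r^2$. The actuated states will therefore compute successive approximations of $r$. The next lemma reduces the logarithmic error by a factor quadratic in the degree, which is the source of the exponent $2m$.

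**Lemma 3.** Let $k\ge4$ be an integer and let $\Lambda\ge2^k$. There are an odd polynomial $O$ and an even polynomial $E$, both nonzero, with nonnegative coefficients and degrees at most $2k$, with the following property. The solution $S(t)>0$ of $O(S)=E(t)$ is smooth for $t>0$, and

$$\frac12\le\frac{tS'(t)}{S(t)}\le2,\qquad1\le\frac{t}{S(t)}\le\Lambda^{4/k^2}\qquad\text{for }1\le t\le\Lambda. \tag{10}$$

*Proof.* Put $\nu=\Lambda^{1/k}\ge2$ and

$$T_j(t)=\nu^{-j(j-1)/2}\,t^{k+j},\qquad j=0,\dots,k.$$

Let $O$ and $\hat E$ be the sums of the terms with odd and even exponents, respectively, and set $E=\nu^{-2}\hat E$. All exponents lie in $[k,2k]$. Hence $tO'/O$ and $tE'/E$ lie in $[k,2k]$ for $t>0$. This gives smoothness and the first estimate.

Let $\nu^j\le t\le\nu^{j+1}$ with $0\le j<k$. Since $T_{l+1}/T_l=t/\nu^l$, the sequence $(T_l)$ is unimodal with maximum $T_{j+1}$, and $T_j\ge T_{j+1}/\nu$. The alternating sum of a nonnegative unimodal sequence is at most its maximum in absolute value. Thus

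$$|O(t)-\hat E(t)|\le T_{j+1}(t)\le\nu\min\{O(t),\hat E(t)\}.$$

As $1+\nu\le\nu^2$, it follows that $\nu^{-4}O(t)\le E(t)\le O(t)$. The upper bound gives $S\le t$. Then $\nu^{-4}O(t)\le O(S)\le(S/t)^kO(t)$, so $t/S\le\nu^{4/k}=\Lambda^{4/k^2}$. ∎

Next we turn an approximation of $r$ into an ISS Lyapunov function. From now on, let

$$0<\varepsilon\le\varepsilon_0:=(4^{d+2}\sqrt N)^{-d},\qquad\mu=\varepsilon^{-1/d},\qquad\beta=\frac1{8m}.$$

These choices give $\mu\ge4^{d+2}\sqrt N$ and $\varepsilon\le\beta/4$. Time derivatives of nonsmooth functions are right derivatives.

**Lemma 4.** Let $1<\Lambda\le\infty$. Let $h:\mathbb R^{n-m}\to\mathbb R^m$ be smooth with $h(0)=0$, and suppose that on $\{r\le\Lambda\}$,

$$\|\nabla h_j\|\le2\quad\text{for all }j,\qquad h_m\ge\max\{0,\ r/\mu-1\}. \tag{11}$$

Put $\tilde y=y-h(z)$ and $V(x)=\|z\|+\beta\|\tilde y\|_1$. Then $\beta\|x\|\le V\le2\|x\|$ on $\{r\le\Lambda\}$.

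Moreover, let $(A,B)\in\mathcal B_\varepsilon(A^\circ,B^\circ)$ and $\dot x=A\mathcal F(x)+Bu+\omega$, where $u_j=-\kappa_j\tilde y_j+u_j''$ with $\kappa_j\ge0$. On the same set,

$$\dot V\le-\tfrac12V+2\|\omega\|+4\|u''\|_1+\sum_j\Big(\Pi(x)-\tfrac\beta2\kappa_j\Big)|\tilde y_j|. \tag{12}$$

Here $\Pi(x)=C_0(1+\|x\|^2)^{d/2}$, and $C_0$ depends only on $n$ and $d$.

*Proof.* The function $V$ is a norm composed with a smooth map. Its directional derivative $V'(x;p)$ is therefore sublinear in $p=[p_z;p_y]$, and

$$|V'(x;p)|\le(1+2m\beta)\|p_z\|+\beta\|p_y\|_1\le2\|p\|. \tag{13}$$

The set $\{r\le\Lambda\}$ is convex, so $V\le2\|x\|$. Also, $\|x\|\le(1+2m)\|z\|+\|\tilde y\|_1\le V/\beta$.

Let $\bar x=[z;h(z)]$, $\alpha=(1+h_m^{d-1})\|z\|$ and $u'_j=-\kappa_j\tilde y_j$. We split $\dot x$ into five terms and bound the contribution of each to $\dot V$.

1. The vector $A^\circ\mathcal F(\bar x)=[-Gz-h_m^{d-1}z;\,0]$ has norm at most $\frac32\alpha$. It contributes at most $-\alpha+2m\beta\cdot\frac32\alpha=-\frac58\alpha$.

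2. Each coordinate of $\bar x$ is at most $2\|z\|$ in modulus, and $r\le\mu(1+h_m)$. Hence
$$\|\mathcal F(\bar x)\|\le2^d\sqrt N\,\|z\|\,r^{d-1}\le2^d\sqrt N\,(2\mu)^{d-1}\alpha.$$
By (13), $(A-A^\circ)\mathcal F(\bar x)$ contributes at most $4^d\sqrt N\alpha/\mu\le\alpha/16$.

3. We have $\|A\|\le3$ and $\|\bar x\|\le(1+2m)\|x\|$. By the mean value inequality, $A(\mathcal F(x)-\mathcal F(\bar x))$ contributes at most $(\Pi(x)-\beta/2)\|\tilde y\|_1$ for a suitable $C_0$.

4. The term $B^\circ u'$ contributes $-\beta\|u'\|_1$, and $(B-B^\circ)u'$ contributes at most $2\varepsilon\|u'\|_1$. So $Bu'$ contributes at most $-\frac\beta2\sum_j\kappa_j|\tilde y_j|$.

5. The term $Bu''+\omega$ contributes at most $4\|u''\|_1+2\|\omega\|$.

Adding these bounds and using $\alpha\ge\|z\|$ proves (12). ∎

**Theorem 2.** Fix $n>m\ge1$, an even $d\ge2$ and $0<\varepsilon\le\varepsilon_0$. Consider a network (1) of any size and topology in which every subsystem has $(n_i,m_i,d_i)=(n,m,d)$. Assume that $\mathcal S_i\subseteq\mathcal B_\varepsilon(A^\circ,B^\circ)$ for all $i$ and that $\gamma\le1/(64m)$.

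**(a)** For every $q\ge1$, there is a decentralized polynomial controller of degree at most $q$ under which all consistent networks satisfy

$$\|x(t)\|_{\max}\le16m\,e^{-t/4}\|x(0)\|_{\max},\qquad t\ge0, \tag{14}$$

whenever $\|x(0)\|_{\max}\le\varepsilon^{-(q/8)^{2m}/(2d)}$.

**(b)** If every subsystem uses the controller

$$u=-16m\,\Pi(x)\Big(y-\big[0;\dots;0;\sqrt{1+\|z\|^2}-1\big]\Big), \tag{15}$$

then (14) holds for all consistent networks and all initial states.

*Proof.* We start with (a). Steps 1–3 concern a single subsystem.

**Step 1: successive approximations.** Suppose first that $q\ge8$. Put

$$k=\lfloor q/2\rfloor,\qquad\Lambda_j=\mu^{(k/2)^{2(m-j)}}\quad(0\le j\le m),\qquad\Lambda=\Lambda_0.$$

For $1\le j\le m$ we have $\Lambda_{j-1}\ge2^k$ and $\Lambda_{j-1}^{4/k^2}=\Lambda_j$. Let $O_j,E_j,S_j$ be given by Lemma 3 for $\Lambda_{j-1}$. Define smooth positive functions of $r>0$ by

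$$Y_0=1,\qquad Y_j=Y_{j-1}\,S_j(r/Y_{j-1}).$$

The ratios $t_j=r/Y_j$ satisfy $t_0=r$ and $t_j=t_{j-1}/S_j(t_{j-1})$. By (10) and induction, for $1\le r\le\Lambda$,

$$1\le t_j\le\Lambda_j,\qquad\left|\frac{d\log t_j}{d\log r}\right|\le1.$$

Hence $Y_j\le r$ and $0\le rY_j'/Y_j\le2$, which gives $0\le Y_j'\le2$. Also $Y_m\ge r/\mu$ and $Y_m(1)\le1$. Since $\|\nabla r\|\le1$, the functions $h_j(z)=Y_j(r(z))-Y_j(1)$ satisfy (11).

**Step 2: polynomial equations for the graph of $h$.** Let $\hat y_0=1$ and $\hat y_j=y_j+Y_j(1)$. Define

$$\psi_j(x)=\hat y_{j-1}^{\,2k}\left[O_j\!\left(\frac{\hat y_j}{\hat y_{j-1}}\right)-E_j\!\left(\frac{r}{\hat y_{j-1}}\right)\right]. \tag{16}$$

After expansion, this is a homogeneous polynomial of degree $2k$ in $(\hat y_j,\hat y_{j-1},r)$ that is even in $r$. It is therefore a polynomial in $x$ of degree at most $q$.

We have $\hat y_j=Y_j+\tilde y_j$, with $\tilde y_0=0$. When $\tilde y_{j-1}=0$, expression (16) equals

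$$Y_{j-1}^{2k}\left[O_j\!\left(\frac{Y_j+\tilde y_j}{Y_{j-1}}\right)-O_j\!\left(\frac{Y_j}{Y_{j-1}}\right)\right].$$

The polynomial $O_j$ is strictly increasing on $\mathbb R$ and has a positive derivative at $Y_j/Y_{j-1}>0$. Taking divided differences gives continuous functions $a_j>0$ and $b_j$ on $\mathbb R^n$ such that

$$\psi_j=a_j(x)\,\tilde y_j+b_j(x)\,\tilde y_{j-1}. \tag{17}$$

In particular, $\psi_j(0)=0$.

If $q<8$, take instead $\Lambda=\mu$, $h=0$ and $\psi_j=y_j$. Then (11) and (17) still hold. In both cases,

$$\Lambda\ge\mu^{(q/8)^{2m}},\qquad\Lambda\ge\mu>16. \tag{18}$$

**Step 3: gains.** The set $\mathcal K=\{V\le\Lambda/2\}$ is compact and lies in $\{r\le\Lambda\}$. Use the controller $u_j=-K_j\psi_j$. Choose $K_m,K_{m-1},\dots,K_1>0$, in this order, so that

$$\tfrac\beta2K_ja_j\ge\Pi+4K_{j+1}|b_{j+1}|\qquad\text{on }\mathcal K,$$

where the last term is absent for $j=m$. This is possible because each $a_j$ has a positive minimum on $\mathcal K$. The gains do not depend on $(A,B)$. Lemma 4, with $\kappa_j=K_ja_j$ and $u_j''=-K_jb_j\tilde y_{j-1}$, gives

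$$\dot V\le-\tfrac12V+2\|\omega\|\qquad\text{on }\mathcal K. \tag{19}$$

**Step 4: composition.** In the network, let $\mathcal V(x)=\max_iV(x_i)$. While $\mathcal V\le\Lambda/2$, we have $2\|D_iw_i\|\le2\gamma\mathcal V/\beta\le\mathcal V/4$. By (19), $\dot{\mathcal V}\le-\mathcal V/4$.

By (18), the initial states in (a) satisfy $\|x(0)\|_{\max}\le\sqrt\Lambda<\Lambda/4$, and so $\mathcal V(x(0))<\Lambda/2$. The solution thus stays in the compact set $\mathcal K^M$ and exists for all time. The bounds $\beta\|x\|_{\max}\le\mathcal V\le2\|x\|_{\max}$ now give (14).

For (b), apply Lemma 4 with $\Lambda=\infty$, $h=[0;\dots;0;r-1]$, $\kappa_j=2\Pi/\beta$ and $u''=0$. Then (19) holds on all of $\mathbb R^n$, and the estimate $\dot{\mathcal V}\le-\mathcal V/4$ holds globally. ∎

The two theorems give matching bounds in terms of the noise level.

**Corollary 2.** Let every true subsystem be (9), with $\gamma\le1/(64m)$ and $\|\Delta_i\|\le\delta/2$. Suppose that each $[\mathcal J_i;\mathcal U_i]$ has full row rank, with singular values in $[\underline\sigma,\overline\sigma]$. There are $c,C>0$, depending only on $n$ and $d$, and $\delta_0>0$, depending also on $\underline\sigma$ and $\overline\sigma$, such that

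$$\delta^{-cq^{2m}}\le R_q\le\delta^{-Cq^{2m}}\qquad\text{for all }q\ge1\text{ and }0<\delta\le\delta_0.$$

The same data certify GAS under (15).

*Proof.* For small $\delta$, we have $\delta^2\le\delta/(2\overline\sigma)$ and $2\delta/\underline\sigma\le\sqrt\delta\le\varepsilon_0$. By (2), Theorem 1 applies with $\varepsilon=\delta^2$. By (3), Theorem 2 applies with $\varepsilon=\sqrt\delta$. ∎

**Remark 1.** A single trajectory can meet the rank condition. Take the $G_{ll}$ linearly independent over $\mathbb Q$ and all $z_l(0)\ne0$. Without coupling, $z_l(t)=z_l(0)\exp(-G_{ll}t-I(t))$, where $I(t)=\int_0^ty_m^{d-1}$. The input can assign $I$, $y$ and $u$ freely at equally spaced sampling instants. A nontrivial linear relation among the entries of $[\mathcal F(x);u]$ cannot hold for all such choices at all later instants, because geometric sequences with distinct ratios are linearly independent. The rank can therefore be raised until it is full. Full rank persists under sufficiently weak coupling.

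## 6 Discussions

### 6.1 Consequences for Compositional Design

The exact-data theorems of [1] are unaffected. Under the hypotheses of Theorem 1, however, every sound robust version of its local design is infeasible. No choice of Lyapunov function, polynomial degree or compositional condition restores GAS. Additional samples help only by reducing $\varepsilon$.

For regional guarantees, certifying a large radius $R$ at small $\varepsilon$ requires a degree of order at least

$$\left(\frac{\log R}{\log(1/\varepsilon)}\right)^{1/(2m)}.$$

This order suffices for the networks of Theorem 2. Neither bound depends on $M$.

### 6.2 Role of the Assumptions

Theorem 2(b) shows that rationality cannot be dropped from Theorem 1. The following examples do the same for underactuation, parity and decentralization. In each of them, the models range over $\mathcal B_\varepsilon(A_i^\star,B_i^\star)$ with $\varepsilon$ small.

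**Full actuation.** If every $B_i^\star$ is invertible, take $u_i=-K(1+\|x_i\|^2)^d(B_i^\star)^{-1}x_i$. For large $K$, we have $x_i^\top(A_i\mathcal F_i+B_iu_i)\le-(1+\gamma)\|x_i\|^2$, so $\|x\|_{\max}$ decays exponentially. This covers the spacecraft networks of [1].

**Odd degree.** For odd $d$, take the drift $-(1+\|x_i\|^{d-1})x_i$ and $u_i=0$. Every nearby model satisfies $x_i^\top A_i\mathcal F_i\le-\frac12\|x_i\|^2$, which gives GAS for $\gamma<1/2$.

**Communication.** Take quadratic dictionaries, $x_1=[z;y]\in\mathbb R^2$, $x_2\in\mathbb R$, and

$$\dot z=-z+x_2,\qquad\dot y=u_1,\qquad\dot x_2=u_2.$$

Theorem 1 applies to this network. Now allow $u_2$ to depend on $x_1$. With $u_1=-y-y^3$ and $\chi=x_2+z^3$, all nearby models satisfy

$$x_1^\top\dot x_1\le-\tfrac12\|x_1\|^2+\chi^2,\qquad|\dot\chi-B_2u_2|\le P(x)(\|x_1\|+|\chi|),\qquad B_2\ge\tfrac12,$$

for one fixed polynomial $P\ge1$. The polynomial input $u_2=-8P^2\chi$ gives

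$$\tfrac12\tfrac{d}{dt}\big(\|x_1\|^2+\chi^2\big)\le-\tfrac14\|x_1\|^2-\chi^2.$$

In this network, one communication link restores robust GAS.

### 6.3 Limitations

Theorem 1 is sharp up to the constant in the exponent, but individual plants can do much worse. Consider the root subsystem of the academic networks in [1], written with states $z,y$, whose first equation is $\dot z=y$. The nearby equation $\dot z=y+\varepsilon(z^2+y^2)$ gives $\dot z\ge\varepsilon z^2-1/(4\varepsilon)$. Its solutions with $z(0)>1/(2\varepsilon)$ escape under every input.

The theorem also needs the uncertainty in (2). Exact structural knowledge can remove it, and the Lu dictionary of [1], which omits squares, is not covered. Dynamic controllers, switching controllers and convergence from almost every initial state lie outside our results. Finally, Theorem 2(a) bounds the degree of the controller but not its gains, which can be very large.

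## 7 Conclusion

With full dictionaries and an open set of consistent drifts, one underactuated subsystem of even degree prevents decentralized static rational feedback from certifying GAS. The certified radius at degree $q$ is at most $\varepsilon^{-O(q^{2m})}$, and an explicit family of networks attains this order in the exponent. On that family, one square root restores the global guarantee. It remains open whether decentralized dynamic polynomial controllers can do the same.
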